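# A sharp count of the graphs in GraphCovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing Graph Neural Networks (GNNs) confuse all covers of a given degree $d$ of a base graph. Bamberger's GraphCovers dataset uses this to produce at least $(d!)^{r-1}/d$ non-isomorphic graphs, where $r$ is the cycle rank of the base, provided that color refinement separates the vertices of the base. We study how far this hypothesis can be weakened. For every base with $r\ge2$, we prove that a random cover determines its covering map up to automorphisms of the base and exchanges of twin trees. For asymmetric and for regular bases $G$, we deduce that the dataset has $(1+o(1))(d!)^{r-1}/|\mathrm{Aut}(G)|$ graphs. Twin trees can make it exponentially smaller, and we find the exact rate whenever they are not nested. For instance, the base $K_{3,11}$ loses only a constant factor, while $K_{3,12}$ loses an exponential one.

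## 1. Introduction

The Weisfeiler-Leman (WL) test bounds the power of message passing GNNs (Morris et al., 2019; Xu et al., 2019), so large families of graphs that it confuses make useful benchmarks. Bamberger (2022) obtains such a family, GraphCovers$(G,d)$, from the connected degree $d$ covers of a base graph $G$. If $r=1-\chi(G)\ge2$, there are at least $(d!)^{r-1}/d$ of them up to isomorphism *of covers* (his Corollary 4.3).

A GNN does not see the covering map, so the quantity that matters is the number $U_d(G)$ of these covers up to isomorphism *of graphs*. Bamberger's Theorem 3.1 shows that the two counts agree when the stable coloring of $G$ is injective. Without that hypothesis, dividing by the number of possible covering maps only gives $U_d(G)\ge(d!)^{r-1}e^{-O(d)}$.

In this paper we show that the only possible source of an exponential loss is *twin trees*. These are isomorphic subtrees attached to the rest of $G$ at the same vertices, like the $m$ stars of $K_{\ell,m}$ when $m>\ell$. Definition 2.5 makes this precise, and calls $G$ *unnested* if no twin tree has a symmetry of its own that fixes its attachments. To a class of $m$ twin trees, each attached by $\ell$ edges, we give the *weight*
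$$\beta_{m,\ell}=\frac{(m!)^{\ell}}{m^{m(\ell-1)}}.$$
A *base graph* is connected, has $r\ge2$, and has minimum degree at least $2$. The last condition costs no generality (Remark 2.2).

**Theorem 1.1.** *Let $G$ be an unnested base graph, and let $\beta$ be the product of those weights of its twin classes that exceed $1$. Then*
$$U_d(G)=(d!)^{r-1}\,\beta^{-d}\,e^{o(d)}.$$
*If every weight is less than $1$, and in particular if $G$ is asymmetric or regular, then*
$$U_d(G)=(1+o(1))\frac{(d!)^{r-1}}{|\mathrm{Aut}(G)|}.$$

The main ingredient is a rigidity theorem that holds for every base graph, nested or not. It involves the group $\mathrm{Tw}(G)\le\mathrm{Aut}(G)$ that moves the twin trees. "With high probability" (w.h.p.) refers to $d\to\infty$.

**Theorem 1.2.** *Let $G$ and $G'$ be WL equivalent base graphs, and let $\pi:H\to G'$ be a random degree $d$ cover. With high probability, for every covering $\phi:H\to G$ there is an isomorphism $\sigma:G'\to G$ such that $\phi(v)$ and $\sigma\pi(v)$ lie in the same $\mathrm{Tw}(G)$-orbit for all $v$.*

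By Leighton's Theorem (1982), $G$ and $G'$ have a common finite cover. Theorem 1.2 shows that, unless $G\cong G'$, almost no cover of one covers the other.

### 1.1. Related work

**Counting covers:** Covers have been counted up to isomorphism of covers (Hall, 1949; Kwak & Lee, 1996), and also modulo automorphisms of the base (Hofmeister, 1988). These counts only allow isomorphisms that send fibers to fibers. When the covers are just the regular multigraphs, as for a rose, counting them as graphs is a classical kind of problem, see Bollobás (1982). We know of no earlier asymptotic count for general asymmetric or regular bases.

**Random covers:** The model is due to Amit & Linial (2002). The closest result to Theorem 1.2 that we know is by Brito et al. (2016), who show that the planted partition of a regular two-block model is unique when the degrees are large enough. We need neither regularity nor large degrees. Kunisky & Yu (2024) study the computational problem of detecting noisy covers.

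**Tools:** Lemma 2.6 is the first moment formula behind Bowen's $f$-invariant (2010) and Vontobel's description of the Bethe entropy (2013). Our Definition 2.5 was suggested by the role of induced forests in the point spectrum of universal covers (Aomoto, 1991; Banks et al., 2022). Section 4 uses a permanent inequality of Bristiel & Caputo (2024). Its entropy form is also used by Frieze & Pérez-Giménez (2026) for unions of perfect matchings in random regular hypergraphs, a setting close to that of a single twin class.

## 2. Proof of the rigidity Theorem

### 2.1. Definitions

**Definition 2.1.** Graphs are finite and simple unless stated otherwise. A *covering* is a surjective morphism that is bijective on the neighbors of each vertex. Vertices may carry labels. Covers inherit them, all maps preserve them, and color refinement starts from them. Regular graphs are understood to be unlabeled.

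**Remark 2.2.** Two reductions preserve $r$, the covers, and both notions of isomorphism between covers. First, pendant trees can be deleted and recorded in the labels of their roots. So our results apply to any connected graph with $r\ge2$, with $\mathrm{Aut}(G)$ computed after this pruning. Second, we can subdivide each edge once and give the new vertices a new label, which does not change $\mathrm{Aut}(G)$.

*From now on all base graphs are subdivided*, so adjacent vertices have different labels. We write $n$ for the order of $G$ and $\Delta$ for its maximum degree. Constants may depend on the base graphs.

**Definition 2.3.** The *random degree $d$ cover* of $G$ has vertex set $\mathcal V(G)\times[d]$, with an independent uniform perfect matching between the fibers over the two ends of each edge. Since $r\ge2$, it is connected w.h.p. (Dixon, 1969).

**Remark 2.4.** *Color* always means stable color. We write $n_i$ for the number of vertices of $G$ of color $i$, and $G[B]$ for the subgraph induced by a set $B$ of colors. Coverings preserve colors (Bamberger, 2022, Lemma 2.12), and the color of a vertex determines the multiset of colors of its neighbors. This has three consequences, valid across $G$, $G'$ and their covers.

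- The number of non-backtracking walks from $v$ with a given color sequence depends only on the color of $v$.
- If the component of $v$ in the subgraph induced by $B$ is a tree, then every vertex of the same color has an isomorphic component.
- Deleting all leaves of such an induced subgraph deletes whole color classes.

**Definition 2.5.** Order the colors by decreasing $n_i$. Among ties, put colors of degree $2$ first, and otherwise fix any order. Scan the colors in this order, and *keep* a color if it induces a forest together with the colors already kept.

The vertices whose colors are not kept form the *frame*. The *twin group* $\mathrm{Tw}(G)$ is the pointwise stabilizer of the frame in $\mathrm{Aut}(G)$, and is a normal subgroup. The vertices that it moves induce a forest. The components of this forest are the *twin trees*, and their orbits are the *twin classes*. We call $G$ *unnested* if every element of $\mathrm{Tw}(G)$ that maps a twin tree to itself fixes it pointwise.

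The frame is an independent set. Indeed, every edge has an end of degree $2$, and a color of degree $2$ is rejected only if the colors of both its neighbors were kept.

### 2.2. Lemmas and Proofs

We first show that every covering is almost constant on the fibers over the frame. We then extract $\sigma$, and finally remove the exceptional vertices. We write $\mathsf H$ for Shannon entropy.

Consider a loopless multigraph in which each vertex $x$ has a finite set of *states*, and each state prescribes a *value* on each edge at $x$. An assignment of states to the vertices of a cover is *consistent* if both ends of every edge prescribe the same value. Its *profile* $\mu$ consists of the empirical distributions $\mu_x$ of states over each $x$. These induce a distribution $\mu_e$ of values over each edge $e$, the same from both ends.

**Lemma 2.6.** *In a random degree $d$ cover, the expected number of consistent assignments with profile $\mu$ is at most $d^{O(1)}e^{d\Phi(\mu)}$, where*
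$$\Phi(\mu)=\sum_x\mathsf H(\mu_x)-\sum_e\mathsf H(\mu_e).$$
*If $\Phi<0$ on a closed set of profiles, then w.h.p. no consistent assignment has its profile in that set.*

*Proof.* There are $\prod_x\binom{d}{d\mu_x}$ assignments with profile $\mu$, and each is consistent with probability $\prod_e\binom{d}{d\mu_e}^{-1}$. Now apply Stirling's formula. The last claim follows by compactness, as only $d^{O(1)}$ profiles can occur. ∎

For the rest of this section, $\pi:H\to G'$ is as in Theorem 1.2. A map is *$\varepsilon$-constant* on a fiber if it takes one value at more than $(1-\varepsilon)d$ of its points.

**Lemma 2.7.** *Fix $\varepsilon>0$. With high probability, every covering $\phi:H\to G$ is $\varepsilon$-constant on every fiber of $\pi$ over the frame.*

*Proof.* Fix a frame color $j$, and let $F$ be the set of colors kept before $j$. Since $G[F]$ is a forest and $G[F\cup\{j\}]$ is not, some component of $G[F]$ sends $k\ge2$ edges to color $j$. Let $B$ be its set of colors. By Remark 2.4, all components of $G[B]$, $G'[B]$ and $H[B]$ are copies of one tree. Call them *pieces*, and call their edges to color $j$ *legs*. Each vertex of color $j$ meets the same number $D$ of legs.

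Repeatedly deleting the leaves of a piece ends at a single vertex, or at an edge whose ends have different colors. So some color of $B$ occurs exactly once in each piece. This color precedes $j$, so $G$ has at least $n_j$ pieces. It has exactly $n_jD/k$ pieces, hence
$$2\le k\le D.$$

*Case 1: $D\ge3$.* Identify the vertices of $G$ with the standard basis of $\mathbb R^n$. Given $\phi$ and a leg $e$ of $H$, let $y_e$ be the image of its end of color $j$. Let $M_e$ be the sum of $y_{e'}$ over all legs $e'$ of the piece of $e$. Since $\phi$ maps pieces isomorphically, the sum of $M_e$ over the legs at a vertex $v$ is a function $b(\phi(v))$, where $b$ depends only on $G$.

We apply Lemma 2.6 to $G'[B\cup\{j\}]$ with its pieces contracted, whose induced cover is again uniformly random. The state of a piece $C$ is $(y_e)_{e\in C}$. The state of a vertex $s$ of color $j$ is $(y_s,(M_e)_{e\ni s})$, subject to $\sum_{e\ni s}M_e=b(y_s)$. The value of a leg is $(y_e,M_e)$, where $y_e=y_s$ for $e\ni s$.

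Given a profile, put $h_s=\mathsf H(y_s)$, $h_e=\mathsf H(y_e)$, $p_e=\mathsf H(M_e\mid y_e)$, and
$$P_s=\sum_{e\ni s}p_e-\mathsf H\big((M_e)_{e\ni s}\mid y_s\big),\qquad T_C=\sum_{e\in C}h_e-\mathsf H\big((y_e)_{e\in C}\big).$$
Both quantities are nonnegative. With bars denoting averages,
$$\Phi=\sum_sh_s-\sum_sP_s-\sum_CT_C=n_j\Big(\bar h-\bar P-\frac Dk\bar T\Big).$$

We use two inequalities.

(a) For $e\ni s$, we have $P_s\ge p_e$, because $M_e$ is determined by $y_s$ and the other $M_{e'}$. Equality requires these others to be independent given $y_s$.

(b) For distinct legs $e,e'$ of $C$, we have $T_C\ge h_{e'}-p_e$. Indeed, if $y^*$ lists the values on the legs other than $e'$, then
$$T_C\ge h_{e'}-\mathsf H(y_{e'}\mid y^*)=h_{e'}-\mathsf H(M_e\mid y^*)\ge h_{e'}-p_e.$$
Equality requires the entries of $y^*$ to be independent.

Averaging gives $\bar P\ge\bar p$ and $\bar T\ge\bar h-\bar p$. Since $k\le D$, we get $\Phi\le0$.

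Suppose $\Phi=0$. Then every instance of (a) and (b) is an equality, and $\bar T=0$ if $k<D$. Pairwise independent vectors with a constant sum are constant, because their variances add. As $D\ge3$, equality in (a) therefore gives $p_e=0$ for all $e$, and so $\bar h=\bar T$.

If $k<D$, this gives $\bar h=0$. If $k=D$, the $y_e$ in a piece are pairwise independent by (b). Their sum is a function of each of them, as $p_e=0$, and hence is constant. So again $\bar h=0$. Thus $\Phi<0$ whenever some $y_s$ is not constant, and Lemma 2.6 concludes this case.

*Case 2: $D=k=2$.* Repeatedly deleting leaves from $G[B\cup\{j\}]$ leaves a union of cycles $G[K]$, for a set of colors $K$. The vertices of color $j$ cut it into $n_j$ paths. Since $G$ is connected and is not a cycle, some color $i\in K$ has degree at least $3$ in $G$. Choose $i=j$ if possible.

We claim that it suffices to treat the fibers of color $i$. If $i\ne j$, then $j$ has degree $2$ and comes after $i$, so $n_i>n_j$. The two neighbors in $G[K]$ of a vertex of color $i$ then have different colors. Otherwise the color sequences in both directions would agree, and every such vertex would be the midpoint of one of the $n_j$ paths. So we can specify a direction by colors, and send each vertex of color $i$ to the next vertex of color $j$. This map commutes with $\phi$ and $\pi$, maps fibers bijectively to fibers, and is onto by Remark 2.4. The claim follows.

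Leave a vertex of color $i$ along an edge outside $G[K]$, and walk without backtracking until reaching $G[K]$ or repeating a vertex. In the second case, return to the start along the initial segment. Let $\tau$ be the color sequence of the reversed walk, and call any non-backtracking walk with these colors a *$\tau$-walk*. Such walks start at a color in $K$, end at color $i$, and use no edge with both colors in $K$.

Expose $H[K]$ first. It has $O(\log d)$ cycles in expectation, so w.h.p. at most $\sqrt d$. There are then at most $(2n)^{\sqrt d}$ coverings $y:H[K]\to G[K]$. Fix one that is not $\varepsilon$-constant over some vertex $w$ of color $i$. Let $z\in\mathcal V(G')$ be the start of a $\tau$-walk ending at $w$.

Say that $v\in\pi^{-1}(z)$ *fails* if the multiset of values of $y$ at the ends of the $\tau$-walks from $v$ differs from the multiset of ends of the $\tau$-walks from $y(v)$. If $y$ extends to a covering of $G$, then no vertex fails.

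The $\tau$-walks from $v$ use boundedly many edges, all unexposed. Revealing them one at a time shows that their ends are within total variation distance $O(1/d)$ of independent uniform points of their fibers. Given all the other ends, at most one value of $y$ at the chosen end over $w$ avoids failure. So $v$ fails with probability at least $\varepsilon-o(1)$.

Changing one matching by a transposition changes the number of failing vertices by $O(1)$. By Azuma's inequality, the probability that none fails is $e^{-\Omega(d)}$. A union bound over $y$ finishes the proof. ∎

We now turn the majority values into an isomorphism.

**Lemma 2.8.** *Let $\varepsilon$ be small enough, and let the covering $\phi:H\to G$ be $\varepsilon$-constant on every fiber over the frame. There is an isomorphism $\sigma:G'\to G$ such that $\phi(v)$ and $\sigma\pi(v)$ lie in the same $\mathrm{Tw}(G)$-orbit for all but $O(\varepsilon d)$ vertices $v$.*

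*Proof.* Define $\sigma$ on the frame by majority. Every fiber of $\phi$ has $d$ points, so $\sigma$ is a bijection between the two frames.

Call the components outside the frame *blocks*. They are trees, so $\phi$ and $\pi$ map each block of $H$ isomorphically to a block, and each block of $G$ or $G'$ has $d$ preimages. The *shape* of a block of $G$ is its isomorphism type when each vertex is marked with its set of frame neighbors. Define shapes in $G'$ by transporting the marks with $\sigma$.

A block of $H$ is *good* if $\phi=\sigma\pi$ on its frame neighbors. All but $O(\varepsilon d)$ blocks are good, and the two images of a good block have the same shape. So the numbers of blocks of a given shape in $G$ and $G'$ differ by $O(\varepsilon)$, and hence are equal. As the frame is independent, $\sigma$ extends to an isomorphism.

On a good block, $\phi$ and $\sigma\pi$ differ by a mark-preserving isomorphism between two blocks of $G$. It extends to an element of $\mathrm{Tw}(G)$, which exchanges the two blocks if they are distinct. ∎

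The exceptional vertices are removed by the following sparsity statement, proved in Appendix A.

**Lemma 2.9.** *There is $\varepsilon_0>0$ such that w.h.p. $H$ has no nonempty set $W$ of at most $\varepsilon_0d$ vertices satisfying both of the following:*

1. *no vertex outside $W$ has exactly one neighbor in $W$;*
2. *every component of the subgraph induced by $W$ contains a vertex of degree at least $3$ in $H$.*

*Proof of Theorem 1.2.* Apply Lemmas 2.7 and 2.8, and let $W$ be the set of vertices where the two orbits differ. For small $\varepsilon$ we have $|W|\le\varepsilon_0d$, so it suffices to check the two conditions of Lemma 2.9.

If $v\notin W$, then $\phi$ and $\sigma\pi$ give the same multiset of orbits on the neighbors of $v$ of any fixed color. So if $v$ has a neighbor in $W$, it has a second one *of the same color*. This gives condition 1.

Suppose condition 2 fails. As $G$ is not a cycle, there is a path $u_1,\dots,u_k$ of degree $2$ vertices in $W$ whose ends are attached to vertices $v,v'\notin W$. Let $a,c_1,\dots,c_k,a'$ be the colors of $v,u_1,\dots,u_k,v'$. Call a non-backtracking walk in $G$ with these colors a *run*.

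By the previous observation, each vertex of color $a$ starts at least two runs. Each vertex of color $c_i$ is the $i$th inner vertex of one or two runs. Hence $n_{c_i}\ge n_a$. If equality held and $a$ had degree $2$, then the degree $2$ colors $a,c_1,\dots,c_i$ would be closed under adjacency, and $G$ would be a cycle. So every $c_i$ is scanned strictly before $a$, and by symmetry before $a'$.

Any cycle through a vertex of color $c_i$ follows a run to its ends, so every $c_i$ is kept. But the colors of a run induce a subgraph of minimum degree at least $2$, so they are not all kept. We may therefore assume that $a$ is a frame color, and then $\phi(v)=\sigma\pi(v)$.

Choose $\theta\in\mathrm{Tw}(G)$ with $\theta\sigma\pi(v')=\phi(v')$. The images of our path under $\phi$ and $\theta\sigma\pi$ are runs with the same first vertex and the same last vertex. Their interiors are disjoint, or the runs coincide up to reversal. In each case, exchanging $\phi(u_i)$ with $\theta\sigma\pi(u_i)$ for all $i$ is an automorphism of $G$ that fixes the frame. Thus $u_i\notin W$, a contradiction. ∎

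## 3. The GraphCovers dataset over an arbitrary base

From now on $G'=G$. Let $\mathrm{cov}(H)$ be the number of coverings $H\to G$. Choosing a covering and numbering its fibers turns $H$ into an outcome of Definition 2.3, and each such outcome arises $|\mathrm{Aut}(H)|$ times. So the random cover is isomorphic to a given graph $H$ with probability
$$\frac{\mathrm{cov}(H)}{|\mathrm{Aut}(H)|\,(d!)^{r-1}}.\tag{1}$$
Consequently
$$U_d(G)=(d!)^{r-1}\;\mathbb E\left[\mathbf 1_{H\text{ connected}}\,\frac{|\mathrm{Aut}(H)|}{\mathrm{cov}(H)}\right].\tag{2}$$

To control the numerator, call a connected cover *$\delta$-symmetric* if some automorphism of it moves at least $\delta d$ vertices. The next lemma is proved in Appendix B.

**Lemma 3.1.** *For each $\delta>0$ there is $c>0$ such that, for large $d$, there are at most $(d!)^{r-1-c}$ $\delta$-symmetric covers up to graph isomorphism.*

Since $\mathrm{cov}(H)\le n^{nd}$, it follows from (1) that w.h.p. the random cover is not $\delta$-symmetric.

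We can now say exactly when Bamberger's Theorem 3.1 holds for almost all covers. Call a cover *unambiguous* if every cover isomorphic to it as a graph is isomorphic to it as a cover.

**Corollary 3.2.** *The probability that the random cover of a base graph $G$ is unambiguous tends to $1$ if $\mathrm{Aut}(G)$ is trivial, and to $0$ otherwise.*

*Proof.* In the first case, Theorem 1.2 shows that w.h.p. $\pi$ is the only covering $H\to G$. In the second, take $\sigma\ne1$ in $\mathrm{Aut}(G)$. An isomorphism between the covers $\pi$ and $\sigma\pi$ moves a whole fiber, so w.h.p. none exists. ∎

We next give an upper bound that is valid for every base. Let $Q$ be an *equitable partition* of $G$ that refines the labels. This means that each vertex in part $i$ has the same number $d_{ij}$ of neighbors in part $j$. Let part $i$ have size $q_i$, let $e_{ij}=q_id_{ij}$, and set
$$\beta(Q)=\frac{\prod_iq_i^{q_i}\ \prod_{(i,j)}(d_{ij}!)^{q_i}}{\prod_{\{i,j\}}e_{ij}^{e_{ij}}},$$
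where $(i,j)$ ranges over ordered pairs of adjacent parts and $\{i,j\}$ over unordered ones.

**Proposition 3.3.** *For every such $Q$, we have $U_d(G)\le(d!)^{r-1}\beta(Q)^{-d}e^{o(d)}$.*

*Proof.* Fix vertex sets of sizes $dq_i$. By pairing half-edges, the number of graphs on these sets with degrees $d_{ij}$ is at most $\prod_{\{i,j\}}(de_{ij})!\big/\prod_{(i,j)}(d_{ij}!)^{dq_i}$. Pulling back $Q$ shows that each cover $H$ is isomorphic to at least $\prod_i(dq_i)!/|\mathrm{Aut}(H)|$ of them. Since $(dq)!$ is within a factor $d^{O(1)}$ of $(d!)^qq^{dq}$, summing over isomorphism classes gives
$$\sum_H\frac1{|\mathrm{Aut}(H)|}\le d^{O(1)}(d!)^{r-1}\beta(Q)^{-d}.$$

Let $\delta$ be small, and let $H$ be connected and not $\delta$-symmetric. A vertex moved by some automorphism is moved by at least half of them, so there are at most $2\delta d$ such vertices. List them so that each is adjacent to a fixed vertex or to an earlier one. This shows that $|\mathrm{Aut}(H)|\le\Delta^{2\delta d}$. The remaining graphs are negligible by Lemma 3.1, and we let $\delta\to0$. ∎

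## 4. A matching lower bound to the size of the dataset

Call a covering $\phi:H\to G$ a *recoloring* if $\phi(v)\in\mathrm{Tw}(G)\pi(v)$ for all $v$, and let $R$ be the number of recolorings. By Theorem 1.2, w.h.p. every covering is a recoloring followed by an automorphism of $G$. That automorphism is determined on the frame, so w.h.p.
$$\mathrm{cov}(H)=[\mathrm{Aut}(G):\mathrm{Tw}(G)]\cdot R.\tag{3}$$
To bound $R$, we use the following result.

**Theorem 4.1** (Bristiel & Caputo, 2024, Corollary 1.14). *Let $m\ge2$ and $\kappa=\log(m!)/(m\log m)$. The permanent of a nonnegative $m\times m$ matrix is at most the product of the $\ell_{1/\kappa}$-norms of its rows.*

Let $\rho$ be a random permutation of $[m]$ with any distribution, and put $A_{ij}=\Pr[\rho(i)=j]^\kappa$. Then $\mathrm{per}(A)\le1$. Jensen's inequality gives $\mathsf H(\rho)+\mathbb E\log\prod_iA_{i\rho(i)}\le\log\mathrm{per}(A)$, and so
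$$\mathsf H(\rho)\le\kappa\sum_{i=1}^m\mathsf H(\rho(i)).\tag{4}$$

**Lemma 4.2.** *If $G$ is unnested, then $\mathbb ER\le d^{O(1)}\beta^d$. If moreover every weight is less than $1$, then w.h.p. $R=|\mathrm{Tw}(G)|$.*

*Proof.* Since $G$ is unnested, the $m$ trees of a twin class are canonically identified, and $\mathrm{Tw}(G)$ is the product of the symmetric groups on the classes. The edges leaving a class form $\ell$ orbits. Each orbit consists of $m$ edges at one fixed vertex.

A recoloring gives each of the $md$ lifted trees of the class an index in $[m]$. The only constraint is that, for each of the $\ell$ orbits and each point over its fixed vertex, the $m$ trees attached there get distinct indices. Different classes impose independent constraints.

For one class, this is a consistent assignment on a random cover of $K_{m,\ell}$. The states are indices on one side and permutations $\rho_1,\dots,\rho_\ell$ on the other. Let $h\in[0,m\log m]$ be the sum of the entropies of the $m$ index distributions. By (4),
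$$\Phi=h+\sum_{t=1}^{\ell}\mathsf H(\rho_t)-\ell h\le(1-\ell+\ell\kappa)h=\frac{h}{m\log m}\log\beta_{m,\ell}.$$
Lemma 2.6 now gives the first claim.

If all weights are less than $1$, then $\Phi<0$ unless $h=0$. So w.h.p. every recoloring is $\varepsilon$-constant on every fiber. Each index is used exactly $d$ times, so the majority indices define some $\theta\in\mathrm{Tw}(G)$.

Let $W$ be the set where the recoloring differs from $\theta\pi$. It has size $O(\varepsilon d)$, and it satisfies condition 1 of Lemma 2.9 because both maps are coverings. Its components are lifted twin trees. Since $\ell\ge2$ and $\beta_{m,2}=(m!)^2/m^m\ge1$, every class has $\ell\ge3$. So each of these trees contains a vertex of degree at least $3$, and $W$ is empty. ∎

*Proof of Theorem 1.1.* By (3), Lemma 4.2 and Markov's inequality, with probability at least $1/3$ the cover $H$ is connected and has $\mathrm{cov}(H)\le d^{O(1)}\beta^d$. By (2),
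$$U_d(G)\ge d^{-O(1)}(d!)^{r-1}\beta^{-d}.$$

For the upper bound, let $Q$ merge corresponding vertices within each twin class of weight greater than $1$, and leave all other vertices as singletons. A class whose trees have $t$ vertices contributes to $\beta(Q)$ the factor
$$\frac{m^{mt}(m!)^\ell}{m^{m(t-1+\ell)}}=\beta_{m,\ell}.$$
Thus $\beta(Q)=\beta$, and Proposition 3.3 applies.

Now suppose that all weights are less than $1$. By (3) and Lemma 4.2, w.h.p. the only coverings are the maps $\sigma\pi$ with $\sigma\in\mathrm{Aut}(G)$. By Lemma 3.1, we may restrict the expectation in (2) to covers that are not $1$-symmetric, at a cost of $o(1)$.

For such covers, $\mathrm{Aut}(H)$ acts freely on the coverings, because a nontrivial deck transformation of a connected cover moves every vertex. So the integrand is at most $1$. Moreover, an automorphism $w$ with $\pi w=\sigma\pi$ moves a whole fiber unless $\sigma=1$, in which case $w=1$. So the integrand equals $1/|\mathrm{Aut}(G)|$ w.h.p., and bounded convergence gives the formula.

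Finally, asymmetric graphs have no twin classes. In a regular graph, the frame consists of all the original vertices, so there are none either. ∎

## 5. Examples

In $K_{\ell,m}$ with $m>\ell\ge2$, the frame is the side of size $\ell$. The graph is unnested and has one twin class, of weight $\beta_{m,\ell}$. Table 1 applies Theorem 1.1 to five bases, none of which has an injective stable coloring.

*Table 1. Number of non-isomorphic graphs among the connected degree $d$ covers.*

| Base | Weight | $U_d(G)$ |
|---|---|---|
| Frucht graph | none | $(1+o(1))\,(d!)^6$ |
| Petersen graph | none | $(1+o(1))\,(d!)^5/120$ |
| $K_{3,11}$ | $\approx0.78$ | $(1+o(1))\,(d!)^{19}/(3!\,11!)$ |
| $K_{3,12}$ | $\approx1.38$ | $(d!)^{21}\big(12^{24}/(12!)^3\big)^de^{o(d)}$ |
| $K_{2,3}$ | $4/3$ | $d!\,(3/4)^de^{o(d)}$ |

The bound $(d!)^{r-1}/d$ therefore holds for graphs, for large $d$, in the first three rows. It fails by an exponential factor in the last two.

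The last row gives an independent check. By König's theorem, the covers of $K_{2,3}$ are the subdivided bipartite cubic multigraphs, and the configuration count $(3d)!/(6^{2d}(d!)^2)$ has the same exponential rate.

## 6. Conclusion

A random cover remembers its base, and it remembers its covering map up to automorphisms and exchanges of twin trees. For almost all covers, asymmetry is exactly the condition under which isomorphism of graphs and isomorphism of covers agree. For unnested bases, GraphCovers shrinks exponentially exactly when some twin class has $(m!)^\ell>m^{m(\ell-1)}$.

We have not determined the rate for nested twin trees in general. Theorem 1.2, Corollary 3.2 and Proposition 3.3 still hold there. We conjecture that Proposition 3.3, with the best choice of $Q$, is always tight.

## A. Small sets in random covers

*Proof of Lemma 2.9.* Given such a set $W$, let $J$ be the subgraph formed by the edges that meet $W$. It has $k\le(\Delta+1)\varepsilon_0d$ vertices, and it has minimum degree at least $2$ by condition 1.

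A path of degree $2$ vertices in $H$ has fewer than $n$ vertices, because the base is not a cycle. By condition 2, every vertex of $J$ is therefore within distance $n+1$ of a vertex of degree at least $3$ in $J$. Hence $J$ has at least $(1+\eta)k$ edges, where $\eta>0$ depends only on the base.

We bound the expected number of such subgraphs. There are $\binom{nd}{k}$ vertex sets. To specify $t$ edges, choose one half-edge of each, in at most $2^{\Delta k}$ ways over all $t$, and then choose their other ends, in at most $k^t$ ways. For small $\varepsilon_0$ we have $k\le t\le d/2$, so these edges are all present with probability at most $(2/d)^t$. The expectation is thus at most
$$\binom{nd}{k}2^{\Delta k}\Big(\frac{2k}d\Big)^{(1+\eta)k}\le\big(C(k/d)^\eta\big)^k$$
for a constant $C$. For small $\varepsilon_0$, this is at most $2^{-k}$, and it tends to $0$ for each fixed $k$. So the sum over $k$ tends to $0$. ∎

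## B. Covers with large symmetries

*Proof of Lemma 3.1.* Let $w\in\mathrm{Aut}(H)$ move at least $\delta d$ vertices. Adjacent vertices have different labels, so no power of $w$ reverses an edge, and $H/\langle w\rangle$ is a connected multigraph. We show that its cycle rank is much smaller than that of $H$.

Let $a_v$ and $a_e$ be the sizes of the orbits of a vertex and of an edge, and put $f(v)=1-1/a_v$. Since $a_{uv}\ge\max(a_u,a_v)$,
$$\begin{aligned}
\chi(H/\langle w\rangle)-\chi(H)&\ge\sum_{uv}\max\big(f(u),f(v)\big)-\sum_vf(v)\\
&=\sum_v\Big(\frac{\deg v}2-1\Big)f(v)+\frac12\sum_{uv}|f(u)-f(v)|.
\end{aligned}$$
All terms in the last line are nonnegative. A moved vertex of degree at least $3$ contributes at least $1/4$, and so does an edge between a moved and a fixed vertex. Every moved vertex is within distance $n$ of one of these. So the quotient has cycle rank at most $1+(r-1-c')d$, for some $c'>0$ depending on $\delta$ and $G$.

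A connected multigraph with $O(d)$ edges and cycle rank $t$ is obtained from a tree with $O(d)$ edges by pairing $2t$ marked leaves. So there are at most $e^{O(d)}d^{\,t}$ of them.

Finally, $H$ is determined by its labeled quotient, the orbit sizes, and one cyclic shift for each edge orbit. The labels and sizes can be chosen in $e^{O(d)}$ ways. An edge orbit of size $a_e$ has at most $a_e\le2^{a_e}$ possible shifts, so the shifts can also be chosen in $e^{O(d)}$ ways. The number of graphs $H$ is therefore at most $e^{O(d)}d^{(r-1-c')d}$, which is at most $(d!)^{r-1-c'/2}$ for large $d$. ∎
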